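# ALGEBRAIC DEGREES AND GALOIS GROUPS OF NONPARAMETRIC CONVEX HAZARD ESTIMATORS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask whether the iterative algorithms for convex hazard estimation can be replaced by exact formulas. Our results hold almost surely for continuous data, on the event that the estimator is bounded away from zero. The least squares estimator with $k$ knots has full symmetric Galois group. Its algebraic degree is at least the Pell number $P_{k+1}$, and it equals the Fibonacci number $F_{2k+2}$ unless the masses between the knots satisfy a fixed polynomial equation. The degree of the maximum likelihood estimator is an entry of an explicit product of $2\times2$ matrices. Its Galois group contains the alternating group once two of its linear pieces cover more than one observation each. If the true hazard is positive, smooth and curved at an interior antimode, then with high probability the antimode of the maximum likelihood estimator cannot be obtained from radicals and roots of polynomials of degree below $\exp(cn^{1/5}\log n)$.

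*Key words and phrases.* convex hazard rate, antimode, algebraic degree, Galois group, exact computation.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent lifetimes with a common density and hazard rate $h^*$. If the hazard is assumed monotone or U-shaped, its maximum likelihood estimator (MLE) is a step function whose heights are ratios of counts to times on test ([Gre], [BCP]). Finitely many arithmetic operations and comparisons produce it exactly.

For a convex hazard, Jankowski and Wellner [JW1] compute the MLE and a least squares estimator (LSE) by placing support reduction [GJW] inside a bisection over the antimode. Both loops stop at a tolerance, and the authors observe that no explicit solution of the optimality conditions is available. We prove that in general there is none in radicals, and we determine the degree of the equation that an exact method must solve.

Let $\mathbb H_n$ put mass $1/(n-i+1)$ at $X_{(i)}$, and let $R(t)=\#\{i:X_i>t\}$. The LSE, for a fixed $T$, and the MLE minimize respectively

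$$\varphi(h)=\frac12\int_0^Th^2\,dt-\int_0^Th\,d\mathbb H_n,\qquad n\psi(h)=\int_0^{X_{(n)}}hR\,dt-\sum_{i<n}\log h(X_{(i)})$$

over nonnegative convex functions. Each is unique and piecewise linear ([JW2], [JW3]). Write $\tau_1<\dots<\tau_k$ for the *knots*, or changes of slope. Put $\tau_0=0$, and put $\tau_{k+1}=T$ for the LSE and $\tau_{k+1}=X_{(n)}$ for the MLE. Let $h_j$ be the value at $\tau_j$, taken as a left limit at $\tau_{k+1}$. We call the estimator *positive* if every $h_j>0$. The observations in $(\tau_j,\tau_{j+1})$ form *block* $j$, whose size is $N_j$.

Fix a countable algebraically closed field of constants $\Bbbk\subset\mathbb C$ containing $T$, and let $K=\Bbbk(X_1,\dots,X_n)$. Almost surely the observations are algebraically independent over $\Bbbk$. The *degree* of the estimator is

$$d=[K(\tau_1,\dots,\tau_k,h_0,\dots,h_{k+1}):K].$$

Its *Galois group* is that of the normal closure of this extension, acting on the $d$ conjugates.

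Galois theory has been used to exclude exact algorithms in geometric optimization [Baj] and in graph drawing [BDEG], and our model of computation combines two models from the latter paper. Degrees of likelihood equations for parametric models are studied in [CHKS]. The closest work on shape constraints is [GHK], which shows that the log-concave MLE is generically transcendental. Galois groups of some low-order approximation problems, including one with a free breakpoint, are found in [FGNV]. We know of no earlier degree formula or unsolvability theorem for convex hazard estimators.

The idea is to leave the right endpoint free. The solutions for the first $j$ blocks then form an algebraic curve, which we follow as blocks are added. We borrow the strategy of combining double transitivity with a transposition from [Har]. The use of degenerations to obtain the alternating group is in the spirit of [Vak].

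Section 2 treats the LSE, which is the simpler case, and Section 3 treats the MLE. Section 4 gives worst-case samples, a lower bound for random samples, and the consequence for algorithms. The proofs are in the Appendix. Our bounds concern exact computation only, and do not limit the speed of numerical approximation.

## 2. LEAST SQUARES ESTIMATOR

**2.1. The equations.** Let $m_j$ be the $\mathbb H_n$-mass of block $j$, and let $\mu_j$ be its $\mathbb H_n$-weighted mean. When discussing one block we drop the index and mark its right end by a prime. Thus $(\tau,h)=(\tau_j,h_j)$, $(\tau',h')=(\tau_{j+1},h_{j+1})$ and $\Delta=\tau'-\tau$. Derivatives are written with dots.

**Lemma 2.1.** *Almost surely, if the LSE is positive, then every block is nonempty and satisfies $\Delta\ne0$ and*

$$h\Delta^2+2m\Delta=6m(\tau'-\mu),\qquad h'\Delta^2+2m\Delta=6m(\mu-\tau).\tag{2.1}$$

**2.2. Degree and Galois group.** The Fibonacci numbers are $F_1=F_2=1$, $F_{j+1}=F_j+F_{j-1}$. The Pell numbers are $P_1=1$, $P_2=2$, $P_{j+1}=2P_j+P_{j-1}$.

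**Theorem 2.2.** *Almost surely, if the LSE is positive and has $k$ knots, then:*

1. *$P_{k+1}\le d\le F_{2k+2}$, and $d=3$ when $k=1$. There is a nonzero polynomial $\Pi_k$, depending only on $k$, such that $d=F_{2k+2}$ whenever $\Pi_k(m_0,\dots,m_k)\neq0$.*
2. *The Galois group is the symmetric group $S_d$.*
3. *Every knot has degree $d$ over $K$.*

*In particular, such an LSE is expressible by radicals if and only if $k\le1$.*

We do not know whether masses arising from $\mathbb H_n$ ever make $d$ smaller than $F_{2k+2}$.

**2.3. Some technical results.** The equations are invariant under the affine group, which acts by $t\mapsto at+b$ on time points and by $h\mapsto h/a$ on values. Adjoining $a,b$ as indeterminates changes no degree or Galois group. We may therefore assume that $\tau_0,\tau_{k+1},\mu_0,\dots,\mu_k$ are algebraically independent over $\Bbbk$. The masses may be any positive elements of $\Bbbk$.

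Let $\Omega_j$ be the algebraic closure of the field generated over $\Bbbk$ by $\tau_0$ and the data of blocks $0,\dots,j-1$. Let $V_j$ be the variety over $\Omega_j$ of solutions to the equations of these blocks, with $\tau_j$ free and $h_0,\dots,h_j\ne0$. Zeros and poles of functions on a curve are taken on its smooth projective model.

We call $V_j$ *regular of type $(p,q)$* if:

- it is an irreducible curve whose function field is generated by $\tau=\tau_j$ and $h=h_j$;
- $\deg\tau=p\geq1$ and $\deg h=q>p$;
- $h\tau$ is finite at every pole of $\tau$.

**Lemma 2.3.** *$V_1$ is regular of type $(1,2)$. If $V_j$ is regular of type $(p,q)$, then $V_{j+1}$ is regular of type $(p',q')$, where*

$$q\le p'\le p+q,\qquad q'=p+2q.$$

*We have $p'=p+q$ if $h\tau\ne2m_j$ at every pole of $\tau$. The $p'$ solutions with a given generic $\tau'$ have Galois group $S_{p'}$ over $\Omega_j(\mu_j,\tau')$.*

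## 3. MAXIMUM LIKELIHOOD ESTIMATOR

**3.1. The equations.** Consider a block $x_1,\dots,x_N$. Let $\ell$ be the linear piece of the MLE on it, so that $h=\ell(\tau)$ and $h'=\ell(\tau')$. The numbers at risk at its ends are $w=n-N_0-\dots-N_{j-1}$ and $w'=w-N\geq1$. The integrals of $R(t)$ and $tR(t)$ over $[\tau,\tau']$ are

$$A=\sum x_i+w'\tau'-w\tau,\qquad B=\tfrac12\Big(\sum x_i^2+w'\tau'^2-w\tau^2\Big).$$

**Lemma 3.1.** *Almost surely, if the MLE is positive, then every block is nonempty and satisfies*

$$\sum\frac1{\ell(x_i)}=A,\qquad\sum\frac{x_i}{\ell(x_i)}=B.\tag{3.1}$$

For a *singleton* block $\{x\}$, the relation $B=xA$ reads $w'(\tau'-x)^2=w(x-\tau)^2$. Since $\tau<x<\tau'$, we may replace (3.1) in this case by

$$\tau'=x+\rho(x-\tau),\qquad h'=-\rho h+\frac1{w'\rho(x-\tau)},\qquad\rho=\sqrt{w/w'}\in\Bbbk.\tag{3.2}$$

**3.2. Degree and Galois group.** Put

$$M(1)=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad M(N)=\begin{pmatrix}N+1&N-1\\2N+2&2N\end{pmatrix}\quad(N\ge2).$$

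**Theorem 3.2.** *Almost surely, if the MLE is positive, then*

$$d=\begin{pmatrix}1&0\end{pmatrix}M(N_k)\cdots M(N_0)\begin{pmatrix}0\\1\end{pmatrix}.$$

*If moreover at least two blocks are not singletons, then $d\ge7$ and the Galois group contains the alternating group $A_d$. In that case every knot with a nonsingleton block somewhere on each side has degree $d$ over $K$.*

No condition on masses is needed here. We have not decided whether the group is always $S_d$.

**3.3. Some technical results.** Equations (3.1) and (3.2) are also affine invariant, so we take $\tau_0$, $\tau_{k+1}$ and all the block observations to be algebraically independent. Define $\Omega_j$ and $V_j$ as in Section 2.3. Call $V_j$ *good* if it is regular and

$$\gamma=wh\tau/2$$

has a positive rational value at every pole of $\tau$. This sign condition prevents the cancellation that may lower the degree of the LSE.

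**Lemma 3.3.** *(a) If all blocks before block $j$ are singletons and $N_j=N\ge2$, then $V_{j+1}$ is good of type $(N-1,2N)$.*

*(b) If $V_j$ is good of type $(p,q)$, then $V_{j+1}$ is good of type $(p',q')$, where $(p',q')^{\mathsf T}=M(N_j)(p,q)^{\mathsf T}$.*

*(c) If $N_j\ge2$ in (b), then the Galois group of the $p'$ solutions with a given generic $\tau'$, over $\Omega_j(x_1,\dots,x_N,\tau')$, contains $A_{p'}$.*

## 4. EXAMPLES AND CONSEQUENCES

**4.1. Worst-case samples.** Every pattern of block sizes occurs.

**Proposition 4.1.** *Let $N_0,\dots,N_k$ be positive integers, with sum at most $n$ for the LSE and equal to $n-1$ for the MLE. On a nonempty open set of samples, the estimator is positive and increasing and has these block sizes.*

For the LSE, $n$ singletons give $d\ge P_n\asymp(1+\sqrt2)^n$. Block masses of $\mathbb H_n$ can approximate any positive vector when $n$ is large, so the degree $F_{2k+2}$ is attained for every $k$.

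For the MLE, $n=2k+3$ and $N_0=\dots=N_k=2$ give

$$d=(6^{k+1}-1)/5.$$

Thus the worst-case degree is at least exponential in $n$ for both estimators. Radicals already fail with three observations for the LSE and five for the MLE. These estimators are increasing, so they also solve the inner problem of [JW1] with the antimode fixed at zero.

**4.2. Random samples.** Large degrees are also typical.

**Theorem 4.2.** *Let $h^*$ be convex on $[0,T_0)$, where $T_0$ is the right end of the support. Suppose that it attains its minimum at $a\in(0,T_0)$, that $h^*(a)>0$, and that it has a continuous, strictly positive second derivative near $a$. Let $a<T<T_0$.*

*For each $\varepsilon>0$ there is $c>0$ such that, for large $n$, the following holds with probability at least $1-\varepsilon$. Each estimator is positive, its smallest antimode is a knot of degree $d$, and its Galois group contains $A_d$. Moreover*

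$$\log d\ge cn^{1/5}\ \text{ for the LSE},\qquad\log d\ge cn^{1/5}\log n\ \text{ for the MLE}.$$

**4.3. Exact algorithms.** Consider algorithms that start from the data and constants in $\Bbbk$. They may use arithmetic, comparisons, radicals of any order, and roots of polynomials whose coefficients have already been computed.

**Corollary 4.3.** *Suppose that $d\ge5$, that the Galois group contains $A_d$, and that a given knot has degree $d$. No such algorithm produces this knot in finitely many steps if all of its polynomials have degree less than $d$.*

For example, the directional derivatives of $\varphi$ are piecewise cubic, so support reduction with an exact, grid-free search for the new support point needs only square roots. Almost surely, it never reaches a positive LSE with two or more knots. Under the assumptions of Theorem 4.2, the same conclusion holds with high probability for both estimators even if equations of degree below the stated bounds can be solved at every step.

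## REFERENCES

[ACGH] E. Arbarello, M. Cornalba, P. A. Griffiths, and J. Harris. *Geometry of Algebraic Curves I*. Springer, 1985.

[Baj] C. Bajaj. The algebraic degree of geometric optimization problems. *Discrete Comput. Geom.*, 3:177–191, 1988.

[BCP] T. Bray, G. Crawford, and F. Proschan. Maximum likelihood estimation of a U-shaped failure rate function. Mathematical Note 534, Boeing Scientific Research Laboratories, 1967.

[BDEG] M. J. Bannister, W. E. Devanny, D. Eppstein, and M. T. Goodrich. The Galois complexity of graph drawing. arXiv:1408.1422, 2014.

[CHKS] F. Catanese, S. Hoşten, A. Khetan, and B. Sturmfels. The maximum likelihood degree. *Amer. J. Math.*, 128:671–697, 2006.

[FGNV] F. Filipović, R. Géraud-Stewart, D. Naccache, and A. Veličković. On the algebraic complexity of optimal polynomial approximation constants. arXiv:2607.22664, 2026.

[GHK] A. Grosdos, A. Heaton, K. Kubjas, O. Kuznetsova, G. Scholten, and M.-S. Sorea. Exact solutions in log-concave maximum likelihood estimation. arXiv:2003.04840, 2020.

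[GJW] P. Groeneboom, G. Jongbloed, and J. A. Wellner. The support reduction algorithm for computing non-parametric function estimates in mixture models. *Scand. J. Statist.*, 35:385–399, 2008.

[Gre] U. Grenander. On the theory of mortality measurement. II. *Skand. Aktuarietidskr.*, 39:125–153, 1956.

[Har] J. Harris. Galois groups of enumerative problems. *Duke Math. J.*, 46:685–724, 1979.

[JW1] H. K. Jankowski and J. A. Wellner. Computation of nonparametric convex hazard estimators via profile methods. Technical Report 542, Department of Statistics, University of Washington, 2008.

[JW2] H. K. Jankowski and J. A. Wellner. Nonparametric estimation of a convex bathtub-shaped hazard function. Technical Report 521, Department of Statistics, University of Washington, 2007.

[JW3] H. K. Jankowski and J. A. Wellner. Nonparametric estimation of a convex bathtub-shaped hazard function. *Bernoulli*, 15:1010–1035, 2009.

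[Kle] S. L. Kleiman. The transversality of a general translate. *Compositio Math.*, 28:287–297, 1974.

[Vak] R. Vakil. Schubert induction. *Ann. of Math.*, 164:489–512, 2006.

## APPENDIX

*Proof of Lemmas 2.1 and 3.1.* Let $D(x)$ be the derivative of the criterion in the direction $t\mapsto(x-t)_+$. For the LSE and the MLE respectively,

$$D(x)=\int_0^x(x-t)(h\,dt-d\mathbb H_n),\qquad D(x)=\int_0^x(x-t)R\,dt-\sum_{i<n}\frac{(x-X_{(i)})_+}{h(X_{(i)})}.$$

A positive, convex, piecewise linear $h$ is optimal if and only if

$$D\ge0,\qquad D(\tau_1)=\dots=D(\tau_{k+1})=0,\qquad\dot D(\tau_{k+1})=0.\tag{A.1}$$

These are the conditions of [JW1, Lemmas 2.4 and 3.2] when the nonnegativity constraint is inactive.

The slope of $D$ jumps downward at observations. Hence no knot is an observation, and $\dot D=0$ at each knot. Since $D=\dot D=0$ at both ends of a block, the measure $\ddot D$ annihilates $1$ and $t$ there. This gives (2.1) and (3.1), and it excludes empty blocks. □

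*Proof of Lemma 2.3.* For $V_1$, the second equation in (2.1) makes $h_1$ a rational function of $\tau_1$ of degree two, with $h_1\tau_1=-2m_0$ at infinity. Now let $V=V_j$ be regular of type $(p,q)$, with $j\geq1$.

STEP 1 (degrees). Write $t$ for $\tau'$ and set

$$u=h\Delta,\qquad\chi_t=h\Delta^2+2m\Delta=\Delta(u+2m),\qquad\Delta=t-\tau.$$

The solutions with given $t$ are the points of $V$ where $\chi_t=6m(t-\mu)$. As $\mu$ is generic, there are $\deg\chi_t$ of them.

The poles of $h$ lie over finite $\tau$ and contribute $q$ to this degree. A pole of $\tau$ of order $e$ contributes at most $e$, and exactly $e$ if $h\tau\ne2m$ there. This proves the claims about $p'$. In particular $p'=3$ when $j=1$, because $-2m_0\ne2m_1$. It follows inductively that $p=1$ only when $j=1$, and that always $p'\ge3$.

If instead $h'$ is given, (2.1) becomes

$$\Delta=\frac{2m}{h+h'},\qquad\mu=\tau+\frac{2m(h+2h')}{3(h+h')^2}.$$

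For generic $h'$, the last expression has degree $p+2q$ on $V$. Hence $q'=p+2q>p'$.

STEP 2 (irreducibility and poles). The curve $V_{j+1}$ is an open part of the double cover

$$h\Delta^2-4m\Delta+6m(\mu-\tau)=0$$

of $V$. Its discriminant is $24mh\{\tau+2m/(3h)-\mu\}$. The function $\tau+2m/(3h)$ is nonconstant because $p\ne q$. As $\mu$ is generic, the discriminant has a simple zero, and the cover is irreducible.

Consider a pole of $\tau'$. If $\tau$ is finite there, (2.1) gives $h'\tau'=-2m$. If $\tau$ is infinite, then $h=O(1/\tau)$, and the first equation in (2.1) excludes $\Delta=o(\tau)$. So $\tau$ and $\tau'$ are $O(\Delta)$, and the second equation shows that $h'\tau'$ is finite.

STEP 3 (double transitivity). The pairs $(z,t)\in V\times\mathbb A^1$ determine $\mu$ and form an irreducible variety. So the Galois group $G$ is transitive.

Suppose $p\ge2$. In this step, subscripts $1,2$ denote values at points $z_1,z_2\in V$. Ordered pairs of distinct solutions correspond to triples $(z_1,z_2,t)$ with $z_1\ne z_2$ and $\chi_t(z_1)=\chi_t(z_2)$. This is a quadratic equation in $t$, whose discriminant is four times

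$$(\tau_1-\tau_2)\{h_1h_2(\tau_1-\tau_2)+2m(h_1-h_2)\}.$$

Fix a generic $z_2$. There is $z_1\ne z_2$ with $\tau_1=\tau_2$. At this point $h_1\ne h_2$, since $\tau$ and $h$ generate the function field. The discriminant thus has a simple zero, so exactly one component of the variety of triples dominates $V\times V$.

A two-dimensional component lying over a curve in $V\times V$ would require all coefficients of the quadratic to vanish. That forces $(\tau_1,h_1)=(\tau_2,h_2)$, which is impossible for two distinct solutions with generic $(t,\mu)$. Hence $G$ is doubly transitive.

STEP 4 (a transposition). The critical points of $\chi_t$ satisfy

$$\Delta^2\,dh=(2h\Delta+2m)\,d\tau.$$

At a generic $z\in V$, solve this for $\Delta\ne0$, and hence for $t$. The resulting algebraic function of $z$ is nonconstant. Otherwise some $\chi_t$ would be constant on $V$, giving $p=1$ and $h\tau=2m$ at infinity, contrary to Step 1. So for generic $t$ there is a critical point $z(t)$ that moves with $t$.

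Its critical value $v(t)$ satisfies

$$v=\Delta(u+2m),\qquad\dot v=2u+2m.\tag{A.2}$$

Here $u\ne-2m$, since otherwise $v\equiv0$ while $\dot v=-2m$. Thus $(v,\dot v)$ determines $u$ and $\Delta$, then $\tau$ and $h$, and then $z(t)$.

Every critical point with finite $\tau$ and finite critical value also obeys (A.2), so no other has the value $v(t)$. At a pole of $\tau$ where $\chi_t$ is finite we have $h\tau=2m$. The value there has $t$-derivative $-2m$, so it also differs from $v(t)$.

Finally, $z(t)$ is nondegenerate. If it were degenerate, differentiating $d\chi_t(z(t))=0$ in $t$ would give $du=0$. Then

$$0=d\chi_t=\Delta\,du-(u+2m)\,d\tau$$

would give $d\tau=0$ at a generic point, which is absurd. The monodromy around $v(t)$ is therefore a transposition.

A doubly transitive group containing a transposition is symmetric. So is a transitive group on three points containing one, which covers $p=1$. Hence $G=S_{p'}$.

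STEP 5 (generation). By (2.1), the function field of $V_{j+1}$ has degree at most $2<p'$ over the subfield generated by $\tau'$ and $h'$. Since $G$ is primitive, this subfield is the whole field. □

*Proof of Theorem 2.2.* Let $(p_j,q_j)$ be the type of $V_j$. The estimator is a point of the irreducible curve $V_{k+1}$ over a generic value of $\tau_{k+1}$, and its equations are defined over $K$. Hence $d=p_{k+1}$, and the group is $S_d$. Induction with Lemma 2.3 gives

$$P_j\le p_j\le F_{2j},\qquad P_{j+1}\le q_j\le F_{2j+1}.$$

Suppose the masses are algebraically independent over $\mathbb Q$. The values of $h\tau$ at poles on $V_j$ are algebraic over the parameters of earlier blocks, so none equals $2m_j$. Hence $d=F_{2k+2}$. This number of solutions persists outside the zero set of some nonzero polynomial over $\mathbb Q$ in all the parameters. Regard it as a polynomial in the time parameters, and take for $\Pi_k$ one of its nonzero coefficients.

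By primitivity, the field of the estimator has no proper intermediate field over $K$. So a knot $\tau_j$ has degree $1$ or $d$. Suppose that $\tau_j\in K$. The coordinates up to index $j$ generate an extension of degree at most $p_j<d$, and therefore lie in $K$. Each subsequent block adds an extension of degree at most $2<d$, so its coordinates also lie in $K$. This gives $d=1$, a contradiction.

The last assertion holds because $d\le3$ for $k\le1$, while $d\ge5$ for $k\ge2$. □

For the MLE we need three lemmas. We allow a block to consist of $\nu\ge2$ distinct points $x_i$, with positive integer multiplicities $n_i$ summing to $N$. All sums over the block are taken with multiplicity. Write

$$g(s)=\sum\frac1{x_i-s},\qquad L(s)=\sum(x_i-s),\qquad Q(s)=\sum(x_i-s)^2.$$

For nonconstant $\ell(t)=(t-s)/\lambda$, equations (3.1) become

$$\lambda g(s)=A,\qquad N\lambda=B-sA,\tag{A.3}$$

where

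$$A=L(s)+w'(\tau'-s)-w(\tau-s),\qquad2(B-sA)=Q(s)+w'(\tau'-s)^2-w(\tau-s)^2.$$

Constant $\ell$ corresponds to $s=\infty$. Thus $B/A=\Lambda(s):=s+N/g(s)$. The function $\Lambda$ has degree $\nu-1$, its poles are the simple zeros of $g$, and $\Lambda(x_i)=x_i$.

The equations are symmetric under the *reversal* $(\tau,h,w)\leftrightarrow(\tau',h',-w')$. Their Jacobian in $(\tau,\tau')$ is $\pm ww'(\tau'-\tau)$, so their solution surface is smooth where $\tau\ne\tau'$.

**Lemma A.1.** *Let $w,w'\ne0$ with $w-w'=N$, and let $x_1,\dots,x_\nu,\tau'$ be algebraically independent. The solutions $(\tau,\ell)$ of (3.1) form an irreducible curve $E$, whose function field is generated by $\tau$ and $h$. On $E$ we have $\deg\tau=\nu-1$ and $\deg h=2\nu$. The poles of $\tau$ are simple, and $wh\tau/2=-N$ at each.*

*Proof.* The curve $B=\Lambda A$ is

$$w(\tau-\Lambda(s))^2=Q(\Lambda(s))+w'(\tau'-\Lambda(s))^2.$$

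As a quadratic in $\Lambda$, the right side has two distinct roots. Both are transcendental over $\Bbbk(x_1,\dots,x_\nu)$, so neither is a branch value of $\Lambda$. The right side therefore has simple zeros in $s$, and $E$ is irreducible.

Equations (3.1) imply $hA+(B-\tau A)/\lambda=N$, which recovers $\ell$ from $\tau$ and $h$. Over each pole of $\Lambda$ there is one point with $\tau$ finite and one with $\tau\sim2\Lambda$. At the latter, $N\lambda\sim-w\tau^2/2$, so $wh\tau/2=-N$. These are all the poles of $\tau$.

For generic $\tau'$, the quantities $A$ and $B$ have no common zero. At finite $\tau$, the two expressions

$$h=\frac{(\tau-s)g(s)}A=\frac{N(\tau-s)}{B-sA}$$

show that $h$ has poles only where $s=x_i$. There are two such points for each $i$. At both, $s-x_i$ is a local parameter and $(\tau-s)A\ne0$, so the poles are simple. □

**Lemma A.2.** *Let $C$ and $\tilde C$ be curves in $\mathbb P^1\times\mathbb P^1$, possibly with multiplicities, on which $(\tau,h)$ have degrees $(p,q)$ and $(\tilde p,\tilde q)$. Suppose that neither contains any of the lines $\tau=\infty$, $h=0$, $h=\infty$. Replace $\tilde C$ by a generic affine translate. Then the curves meet at finite $\tau$ in $p\tilde q+q\tilde p-I$ points, counted with the multiplicities of their components, where $I$ is their intersection number on $\tau=\infty$. The components meet transversally at these points, and the points avoid any prescribed finite subsets of the two curves.*

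*Proof.* The total intersection number is $p\tilde q+q\tilde p$. A generic translation separates the points with $\tau$ finite and $h\in\{0,\infty\}$. On the remaining finite part the affine group acts transitively. There, in characteristic zero, generic translates are transversal and miss prescribed finite sets [Kle]. □

The family of all blocks is affine invariant. So the curves attached to a generic block are already generic translates, relative to $\Omega_j$.

**Lemma A.3.** *Let $G$ be transitive on $e$ points. Suppose that a subgroup preserves a set of $e'\ge5$ points, with $2e'>e$, and induces on it a group containing $A_{e'}$. Then $G\supseteq A_e$.*

*Proof.* The elements of the subgroup that fix the complement pointwise form a normal subgroup of index at most $(e-e')!<e'!/2$. Its action on the set is therefore nontrivial and normal, so it contains $A_{e'}$. The $G$-translates of the set cover all points and intersect pairwise. The alternating groups on these translates generate $A_e$. □

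*Proof of Lemma 3.3.* By (3.2), leading singletons leave $\tau_j$ fixed and generic, with $h_j$ free. So (a) is Lemma A.1 after reversal.

In (b), a singleton acts birationally by (3.2). It preserves $\deg\tau$, adds $p$ simple poles of $h'$ at $\tau=x$, and increases $\gamma$ by $1/2$ at every pole of $\tau$. This proves (b) for $N=1$.

Now let $N\ge2$ and $V=V_j$. Note that $p\ge1$ and $q\ge4$.

STEP 1 (finiteness). Given $\tau$ and $h\ne0$, the first equation in (3.1) expresses $\tau'$ rationally in the slope of $\ell$. The second is then an equation in the slope of degree at most $2N$. It is nontrivial, because it has a double pole for each $x_i\ne\tau$. So there are at most $2N$ solutions. By reversal, the same holds given $\tau'$ and $h'\ne0$.

Every component of $V_{j+1}$ has dimension at least one, by counting equations. Hence each component is a curve dominating $V$, and there are at most $2N$ components.

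STEP 2 (the number of solutions). Apply Lemma A.2 to $V$ and $E$. On $\tau=\infty$ they meet only at $h=0$. There $E$ has $\nu-1$ smooth branches with $\gamma=-N$, whereas $\gamma>0$ on $V$. So $I=(\nu-1)p$, and the number of solutions with given generic $\tau'$ is

$$e_\nu=(\nu+1)p+(\nu-1)q.$$

All are nondegenerate. Taking $\nu=N$ gives $p'=e_N\ge5N-3>2N$.

STEP 3 (the Galois group). Let $G_\nu$ be the group of these $e_\nu$ solutions over $\Omega_j(x_1,\dots,x_\nu,\tau')$.

The curves $E$, as their generic parameters vary, form an irreducible variety. It maps equivariantly to the plane $\{(\tau,h):h\ne0\}$, on which the affine group acts simply transitively. It is therefore the product of this plane with an irreducible variety. Its part above $V$ is irreducible, so $G_\nu$ is transitive.

We now merge observations. Suppose that the equations are regular along $x_1=x_2$ and have $e'$ nondegenerate solutions at the generic point of this divisor. By Hensel's lemma these solutions lift. A decomposition subgroup of $G_\nu$ preserves the lifts, and acts on them as the Galois group of the merged solutions.

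For $\nu=2$, eliminating $\ell$ from (3.1) gives

$$h=\frac{n_1(\tau-x_2)}{B-x_2A}+\frac{n_2(\tau-x_1)}{B-x_1A}.$$

At $x_1=x_2=x$ this becomes $\eta-2x\xi+y=0$, where

$$\xi=w\tau+\frac Nh,\qquad\eta=w\tau^2+\frac{2N\tau}h,\qquad y=wx^2-w'(\tau'-x)^2.$$

So the merged solutions form a generic line section of the image of $V$ in the $(\xi,\eta)$-plane.

Since $\xi^2-w\eta=N^2/h^2$, the pair $(\xi,\eta)$ determines $(\tau,h)$ up to the involution

$$(\tau,h)\mapsto\big(\tau+2N/(wh),\,-h\big).$$

This involution sends a pole with value $\gamma>0$ to a pole with value $-\gamma-N<0$. It therefore does not preserve $V$, and $V$ is birational to its image.

The function $\eta-2x\xi$ has poles of total order $2p$ at the poles of $\tau$, and of total order $q-p$ at the other zeros of $h$. The image thus has degree $e_1:=p+q\ge5$. A generic line section of an irreducible plane curve in characteristic zero has symmetric monodromy group [ACGH, Chapter III, §1]. Adjoining $\tau'$ to $\Omega_j(x,y)$ is a quadratic extension, so the group of the merged solutions contains $A_{e_1}$.

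As $q>p$, we have $e_2=3p+q<2e_1$. Lemma A.3 gives $G_2\supseteq A_{e_2}$.

For $\nu\ge3$, equations (3.1) themselves are regular along $x_1=x_2$, where they describe a block with $\nu-1$ distinct points. Also $e_\nu=e_{\nu-1}+p+q<2e_{\nu-1}$. Induction on $\nu$, for all multiplicities at once, proves (c).

STEP 4 (poles). Write $\ell(t)=\alpha+\beta t$ and $\theta=\alpha A=-sg(s)$. From $\alpha A+\beta B=N$ we obtain

$$\gamma'-\gamma=N-\tfrac12\theta-\tfrac12\sum x_i\ell(x_i).\tag{A.4}$$

Consider a pole of $\tau'$ on any component of $V_{j+1}$. There $A$ and $B$ cannot both be bounded: if $A$ is bounded, then $2B\sim w'(1-w'/w)\tau'^2$.

Suppose first that $B/A\to\infty$. Then $s$ tends to a zero of $g$, and $N\lambda\sim B\to\infty$. So $\alpha,\beta,\theta\to0$, and (A.4) gives $\gamma'=\gamma+N$ at this point. Here $\gamma=0$ if $\tau$ is finite, and $\gamma>0$ otherwise.

Suppose instead that $B/A$ is bounded. Then $A\to\infty$, and $B=O(A)$ forces $\tau$ and $\tau'$ to have poles of the same order. If $s$ were bounded, (A.3) would give $\lambda=O(\tau)$. Then $h\tau=\tau(\tau-s)/\lambda$ would be infinite, contrary to the hypothesis on $V$. Hence $s\to\infty$, $\theta\to N$ and $\alpha,\beta\to0$, so $\gamma'=\gamma+N/2$.

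In both cases $\gamma'$ is a positive rational.

Conversely, suppose that $\tau'$ is finite at a pole of $\tau$. The first case, after reversal, gives $\gamma=-N$, which is impossible. So $\tau'$ is nonconstant on every component.

STEP 5 (irreducibility and generation). The components of $V_{j+1}$ now correspond to the orbits of the Galois group over $\Omega_{j+1}(\tau')$. This is a normal subgroup of $G_N\supseteq A_{p'}$, and $p'\geq7$, so it is trivial or transitive. If it were trivial, there would be $p'>2N$ components, contrary to Step 1. Thus $V_{j+1}$ is irreducible.

By Step 1, its function field has degree at most $2N<p'$ over the subfield generated by $\tau'$ and $h'$. By primitivity, the two fields coincide.

STEP 6 (the degree of $h'$). Fix a generic $h'$, and let $\tilde C$ be the image in the $(\tau,h)$-plane, with multiplicities, of the solutions of (3.1) with $\ell(\tau')=h'$. By Lemma A.1 after reversal, $\tau$ has degree $2N$ on $\tilde C$.

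To find the degree of $h$, fix it generically too, and put $\kappa=w'h'-wh$. Substituting $\tau=s+\lambda h$ and $\tau'=s+\lambda h'$ in (A.3) gives

$$\lambda=\frac{L(s)}{g(s)-\kappa},\qquad Q(s)+(w'h'^2-wh^2)\lambda^2-2N\lambda=0.\tag{A.5}$$

As a function of $s$, the left side of the second equation has $N$ finite double poles. It also has a double pole at infinity, with coefficient

$$N+N^2(w'h'^2-wh^2)/\kappa^2=Nww'(h-h')^2/\kappa^2\ne0.$$

It does not vanish where $\lambda=0$, since there $s$ is an observation or the block mean, and $Q(s)\ne0$. Its zeros are simple, by smoothness of the solution surface and genericity of $(h,h')$. So $h$ has degree $2N+2$ on $\tilde C$.

The curve $\tilde C$ does not pass through $(\infty,0)$. Indeed, suppose that $h\to0$ and $\tau\to\infty$ along a branch. If $s$ is bounded, then $\lambda\to\infty$, which contradicts the second equation in (A.5). If $s\to\infty$, then $\lambda\sim Ns/(w'h')$, and the left side of that equation is asymptotic to $(N+N^2/w')s^2$, again a contradiction.

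Hence $I=0$ in Lemma A.2, and $q'=(2N+2)p+2Nq>p'$. □

*Proof of Theorem 3.2.* If all blocks were singletons, (3.2) would give an algebraic relation among the observations, which has probability zero.

Otherwise Lemma 3.3 applies. Since $M(1)$ fixes $(0,1)^{\mathsf T}$ and $M(N)(0,1)^{\mathsf T}=(N-1,2N)^{\mathsf T}$ for $N\geq2$, the formula for $d=p_{k+1}$ follows as for the LSE. Apply part (c) to the last nonsingleton block. Later singletons act birationally and change $\tau$ affinely, so they do not alter the group.

Let $\tau_j$ have a nonsingleton block on each side. Then $1\le p_j<d$. Each later nonsingleton block adds an extension of degree at most $2N_i<p_{i+1}\le d$, and singletons add none. The argument for Theorem 2.2(3) shows that $\tau_j$ has degree $d$. □

*Proof of Proposition 4.1.* Choose an initial value $h_0>0$ and slopes $0<\beta_0<\dots<\beta_k$.

For the LSE, the block sizes fix the masses. Continue the piece with slope $\beta_j$ until its area is $m_j$, and let $\mu_j$ be its centroid. If the mass $m_j$ is placed at $\mu_j$, then $D=\dot D=0$ at each $\tau_j$ and $D>0$ in between. So (A.1) holds.

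The map

$$(h_0,\beta_0,\dots,\beta_k)\mapsto(\mu_0,\dots,\mu_k,\tau_{k+1})$$

is continuous, and it is injective by uniqueness of the minimizer. By invariance of domain its image is open. After rescaling to $\tau_{k+1}=T$, we obtain an open set of vectors of means. Replacing each atom by a sufficiently tight cluster with the same weighted mean preserves (A.1). Any remaining observations are placed beyond $T$.

For the MLE, first put all $N$ points of a block at one location $x$. Given $\tau$, $h$ and $\beta$, equations (3.1) are solved by $\tau'=x+\sqrt{w/w'}\,(x-\tau)$ and the unique $x>\tau$ satisfying

$$\frac N{h+\beta(x-\tau)}=(w+\sqrt{ww'})(x-\tau).$$

Then $D$ equals $w(t-\tau)^2/2$ to the left of $x$ and $w'(\tau'-t)^2/2$ to the right, so (A.1) holds.

The Jacobian of $(A-N/\ell(x),\,B-xA)$ in $(x,\tau')$ has sign pattern $\left(\begin{smallmatrix}+&+\\-&+\end{smallmatrix}\right)$, and is nonsingular. We may therefore prescribe $N-1$ small positive gaps within each block and still solve (3.1), preserving (A.1). The initial value, slopes and gaps are $n$ parameters in all. They map continuously to the ordered sample, and injectively by uniqueness of the MLE. The image is again open. □

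*Proof of Theorem 4.2.* We use two known facts about either estimator $\bar h_n$.

- It is consistent, uniformly on compact subsets of the interior of its domain ([JW2]; [JW3, Theorem 3.1]).
- At each fixed $x$ near $a$, we have $Z_n(x):=n^{1/5}|\dot{\bar h}_n(x)-\dot h^*(x)|=O_p(1)$ ([JW1, Theorem 4.1], proved in [JW2]).

Choose $\delta$ so small that the second fact and a bound $\ddot h^*\ge c_0>0$ hold on $[a-\delta,a+\delta]$. By consistency and convexity, with probability tending to one, $\bar h_n\ge h^*(a)/2$ everywhere and all its antimodes lie within $\delta/2$ of $a$. The smallest antimode is then a knot.

Let $J$ be either $[a-\delta,a-\delta/2]$ or $[a+\delta/2,a+\delta]$. By Fatou's lemma and dominated convergence,

$$\lim_{C\to\infty}\limsup_n\int_J\Pr\{Z_n(x)>C\}\,dx=0.$$

So for some $C\geq c_0$ and all large $n$, with probability at least $1-\varepsilon/8$, we have $Z_n\le C$ on at least half of $J$. From this set choose $y_1<\dots<y_r$, with $r\ge c_1n^{1/5}$ and with gaps at least $3Cn^{-1/5}/c_0$. The slopes of $\bar h_n$ at these points strictly increase, so every $[y_i,y_{i+1}]$ contains a knot. For the LSE, Theorem 2.2 completes the proof.

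For the MLE we must also control singletons. Let $H^*$ be the true cumulative hazard. The normalized spacings

$$(n-i)\{H^*(X_{(i+1)})-H^*(X_{(i)})\}$$

are independent standard exponentials. Their maximum is $O_p(\log n)$. Hence, with probability tending to one, each interval $I_i=[y_{2i},y_{2i+1}]$ contains at least $n^{3/4}$ observations.

Suppose that consecutive observations $x<x^+$ in $J$ are both singletons, and let $w$ be the number at risk between them. The first equation in (3.1) gives

$$w(x^+-x)\le1/\bar h_n(x)+1/\bar h_n(x^+)\le4/h^*(a).$$

Their normalized spacing is thus below a fixed constant. The longest run of such spacings has length $O_p(\log n)$. So with probability tending to one, each $I_i$ contains at least $n^{1/2}$ observations belonging to nonsingleton blocks.

Knots separate the intervals $I_i$, so no block has observations in two of them. For the nonsingleton blocks meeting a given $I_i$,

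$$\prod(N_j+1)\ge\sum N_j\ge n^{1/2}.$$

Using both choices of $J$, we see that there are nonsingleton blocks on both sides of the antimode. Theorem 3.2 therefore gives the claims about the group and the antimode. Every nonsingleton block after the first multiplies $p$ by at least $N_j+1$. The intervals $I_i$ to the right of the antimode then yield $\log d\ge cn^{1/5}\log n$. □

*Proof of Corollary 4.3.* The numbers produced by the algorithm lie in a finite tower over $K$. Enlarge the tower so that each step is Galois, with a group that is solvable or is a subgroup of $S_{d-1}$.

Suppose that, before some step, the minimal polynomial of the knot over $K$ has a Galois group containing $A_d$. After the step its group is a normal subgroup of the previous one, and the quotient is also a quotient of the group of that step. This normal subgroup cannot be trivial, because $A_d$ is not solvable and $d!/2>(d-1)!$. It therefore still contains $A_d$. The polynomial remains irreducible throughout the tower, so the knot is never reached. □
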